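# The exact exponential rate of sampling from dissipative Gibbs distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a potential are needed to sample from its Gibbs distribution on $\mathbf R^d$ when the potential is dissipative and its weak gradient grows at most linearly. If $\kappa>1$ is the ratio of the growth constant to the dissipativity constant, the optimal number is $\Lambda_\kappa^{d+o(d)}$, where
$$\Lambda_\kappa=1\Big/\sin\Big(\tfrac32\arcsin\kappa^{-1/3}-\tfrac12\arcsin\kappa^{-1}\Big).$$
For large $\kappa$ the base is asymptotic to $\frac23\kappa^{1/3}$. If the growth constant also bounds the modulus of continuity of the gradient, the optimal base is of order $\kappa^{1/4}$. In both classes, the worst-case relaxation time of the Langevin dynamics has a base of order at least $\kappa^{1/2}$. Our main tool is a non-asymptotic theorem which gives the query complexity, up to polynomial factors, of every dissipative class defined by a rotation-invariant convex constraint on the gradient. The upper bounds use only values of the potential, and the lower bounds allow derivatives of all orders.

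## 1. Introduction

We study the cost of drawing one sample from a Gibbs distribution $\pi_U(\mathrm dx)\propto\exp(-\beta U(x))\,\mathrm dx$ on $\mathbf R^d$, where $\beta>0$ and the potential $U$ need not be convex or continuously differentiable. Much of the non-asymptotic theory for this problem rests on the inequalities
$$\langle x,\nabla U(x)\rangle\ge m|x|^2-b_0,\qquad |\nabla U(x)|\le L|x|+M_0. \tag{1}$$
The first is dissipativity. The second holds if $\nabla U$ is $L$-Lipschitz. As Nakakita (2023) observes, it also holds if the modulus of continuity of a possibly discontinuous weak gradient satisfies $\omega_{\nabla U}(1)\le L$. We write $\kappa=L/m$.

Let us recall what the usual analysis gives. One compares an algorithm with the Langevin dynamics
$$\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt{2\beta^{-1}}\,\mathrm dB_t$$
and obtains a cost polynomial in $d$, the inverse accuracy $1/\epsilon$, and the Poincaré constant $c_{\rm P}(\pi_U)$. For example, Nakakita (2023) states the complexity $\widetilde{\mathcal O}(d^{11}c_{\rm P}(\pi_U)^3/\epsilon^{12})$ for a spherically smoothed algorithm. However, (1) only yields $c_{\rm P}(\pi_U)\le e^{\mathcal O(d)}$, and Chak (2024) shows that no algorithm avoids an exponential dependence on $d$. The leading-order question is therefore the base of the exponential, and whether the Langevin dynamics attains it. As a benchmark, rejection sampling from a Gaussian distribution costs at most $\kappa^{d/2}$ when $b_0=M_0=0$.

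We show that, for fixed $m,L,b_0,M_0,\beta,\epsilon$, the optimal number $Q$ of queries under (1) satisfies
$$\lim_{d\to\infty}Q^{1/d}=\Lambda_\kappa:=\frac1{\sin\vartheta_\kappa},\qquad \vartheta_\kappa:=\frac32\arcsin\kappa^{-1/3}-\frac12\arcsin\kappa^{-1}. \tag{2}$$
For instance, $\Lambda_2\approx1.11$, $\Lambda_8\approx1.51$ and $\Lambda_{1000}\approx6.70$, whereas $\sqrt\kappa\approx1.41$, $2.83$ and $31.6$.

Our approach is to integrate out the radius, which takes polynomially many queries, and to work with the modulus of continuity of the log-density of the direction. We condense this modulus into one angle $\vartheta$, called the aperture. For the upper bound, we replace the density of the direction by its maximum with a constant. The result corresponds to the union of a star body and a ball. Every segment joining these two sets lies in their union dilated by $1/\sin\vartheta$, and transporting mass along such segments gives a Poincaré inequality. For the lower bound, we hide most of the mass in a cone of half-angle close to $\vartheta$, outside which the potential is radial.

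### 1.1. Related works

Raginsky et al. (2017) analyse Langevin algorithms under dissipativity and smoothness, using the Lyapunov criterion of Bakry et al. (2008). Later studies weaken the smoothness (Chewi et al., 2022; Nakakita, 2023; Johnston et al., 2025). Such bounds depend on a constant in a functional inequality or on additional convexity at infinity.

The work on optimal costs closest to ours is of two types: (1) bounds exponential in the dimension, and (2) sharp dimension-free bounds.

Regarding (1), Ge et al. (2018) give an exponential lower bound based on mixtures with unequal variances. He and Zhang (2025) treat smooth potentials with a bounded second moment and match the upper and lower bounds up to a constant factor in the exponent. Chak (2024) proves an exponential lower bound for smooth dissipative potentials, even with $b_0=0$. To our knowledge, neither the optimal base under dissipativity nor its order in $\kappa$ has been determined before.

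Regarding (2), Vence-Nogueira (2026) shows that $M$-Lipschitz tilts of a standard Gaussian distribution have dimension-free query complexity $\Theta(Me^{M^2/8})$. These tilts form one of the classes covered by our main theorem. Our polynomial factors are cruder, but we obtain the exponent in each dimension, including the regime $M^2\asymp d$. Zhou and Suzuki (2026) hide mass in spherical caps to prove a lower bound linear in the condition number under a logarithmic Sobolev inequality. Our Lemma 4.4.1 is the standard hiding argument used in these lower bounds.

Several other ingredients have precedents. The star body associated with a density is due to Ball (1988), and Chandrasekaran et al. (2010) sample from star bodies with a large kernel. Our modified density is related to defensive mixtures (Hesterberg, 1995) and to the flattened potentials of Chak (2024). Poincaré inequalities are derived from density bounds along the displacement interpolation of McCann (1997) in Lott and Villani (2007). The mollifier in our algorithm is that of Anderson (2014), whose Fisher information is computed in Nakakita (2023).

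### 1.2. Contributions

Theorem 2.1.1 shows that the aperture determines the query complexity up to polynomial factors. It holds in every dimension $d\ge3$, at every temperature, and for every rotation-invariant convex constraint on the gradient which implies (1). One zeroth-order algorithm is optimal in this sense for all these classes, and its cost is polylogarithmic in $1/\epsilon$.

Theorem 3.1.1 computes the aperture under (1) and proves (2). Theorem 3.2.1 treats the smaller classes in which $L$ also bounds $\omega_{\nabla U}(1)$ or the Lipschitz constant of $\nabla U$. There we determine the base up to an absolute constant: it is of order $\kappa^{1/4}$. Its exact value for these smaller classes remains open. Proposition 3.3.1 shows that the worst-case relaxation time of the Langevin dynamics under (1) is exponentially larger than the optimal cost for every $\kappa>1$.

### 1.3. Outline

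Section 2 states the main theorem. Section 3 applies it to concrete classes and describes the algorithm. Section 4 collects preliminary results, whose proofs do not depend on the results of Sections 2 and 3. Section 5 proves the main theorem.

### 1.4. Notations

Let $B$ be the closed unit ball of $\mathbf R^d$, $\mathbb S$ the unit sphere, and $\sigma$ the uniform probability measure on $\mathbb S$. For non-zero vectors, $\hat x=x/|x|$ and $\angle(x,y)\in[0,\pi]$ is the angle. The first coordinate vector is $e_1$. The modulus of continuity $\omega_f(r)$ is the supremum of $|f(x)-f(y)|$ over pairs at distance at most $r$, where the distance on $\mathbb S$ is the angle. The Poincaré constant $c_{\rm P}(\mu)$ is the least constant with $\mathrm{Var}_\mu(h)\le c_{\rm P}(\mu)\int|\nabla h|^2\,\mathrm d\mu$ for all $h\in H^1(\mu)$. The letter $C$ denotes a positive absolute constant which may change between occurrences.

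## 2. Main results

### 2.1. Estimate of the query complexity of general classes

Replacing $U(x)$ by $\beta U(x/\sqrt{\beta m})$, we assume $\beta=m=1$ from now on. The remaining constants become $\kappa=L/m\ge1$, $b=\beta b_0\ge0$ and $M=M_0\sqrt{\beta/m}\ge0$. Let $d\ge3$, and let $\mathcal D_d(\kappa,b,M)$ be the class of potentials satisfying the following assumptions.

- **(A1)** $U:\mathbf R^d\to\mathbf R$ is locally Lipschitz.
- **(A2)** $\langle x,\nabla U(x)\rangle\ge|x|^2-b$ for almost all $x$.
- **(A3)** $|\nabla U(x)|\le\kappa|x|+M$ for almost all $x$.

We set
$$H:=\kappa(d+b)+M\sqrt{d+b}\ \ge d,\qquad M':=M+\sqrt{(\kappa+1)b}.$$
For the general lower bound we impose the following on a non-empty class $\mathcal V\subset\mathcal D_d(\kappa,b,M)$.

- **(A4)** There are closed convex sets $K(x)\subset\mathbf R^d$, with $K(Ox)=OK(x)$ for all orthogonal $O$, such that $\mathcal V$ consists of all locally Lipschitz $U$ with $\nabla U(x)\in K(x)$ almost everywhere.

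The class $\mathcal D_d(\kappa,b,M)$ itself satisfies (A4).

Algorithms may be randomised and adaptive. A query at $x\ne0$ returns the germ of $U$ at $x$, and hence its value and all derivatives that exist there. A query at $0$ returns $U(0)$. For $\epsilon\in(0,1/2]$, let $Q_\epsilon(\mathcal V)$ be the least integer $N\ge1$ such that some algorithm with at most $N$ queries has output within total variation distance $\epsilon$ of $\pi_U$ for every $U\in\mathcal V$.

For $\theta\in\mathbb S$, define
$$f_\theta(s):=s^{d-1}e^{-U(s\theta)},\qquad p_U(\theta):=\int_0^\infty f_\theta(s)\,\mathrm ds,\qquad R_U(\theta):=p_U(\theta)^{1/d}.$$
Under $\pi_U$, the direction $\hat x$ has density proportional to $p_U$ with respect to $\sigma$. The *aperture* of $U$ is
$$\vartheta(U):=\inf\left\{\angle(\theta,\theta')+\arcsin\frac{R_U(\theta')}{R_U(\theta)}\ :\ R_U(\theta')\le R_U(\theta)\right\}\le\frac\pi2. \tag{3}$$
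Equivalently, $\vartheta(U)=\inf_{r\ge0}\{r+\arcsin\exp(-\omega_{\log p_U}(r)/d)\}$. We put $\vartheta(\mathcal V):=\inf_{U\in\mathcal V}\vartheta(U)$.

**Theorem 2.1.1 (query complexity by the aperture).** *Let $\mathcal V\subset\mathcal D_d(\kappa,b,M)$ be non-empty, $\vartheta=\vartheta(\mathcal V)$, and $\epsilon\in(0,1/2]$.*

*(1) It holds that*
$$Q_\epsilon(\mathcal V)\le CH^6\log^2(H/\epsilon)\,(\sin\vartheta)^{1-d},$$
*and the algorithm of Section 3.5 achieves this bound using only values of $U$.*

*(2) If $\mathcal V$ satisfies (A4), then*
$$Q_\epsilon(\mathcal V)\ge\frac1{CdH}\,(\sin\vartheta)^{1-d}.$$

### 2.2. Concise representation of Theorem 2.1.1

By Lemma 4.1.1, $\log p_U$ is $H$-Lipschitz. Hence $\vartheta\ge\inf_{r\ge0}(r+e^{-Hr/d})\ge d/(eH)$. Under (A4), the theorem therefore reads
$$\left|\log Q_\epsilon(\mathcal V)-d\log\frac1{\sin\vartheta(\mathcal V)}\right|\le C\log\left(H\log\frac1\epsilon\right). \tag{4}$$

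*Remark 1.* The upper bound also covers the 2-Wasserstein distance. The output of our algorithm is either $0$ or, given its direction $\theta$, has radial density $f_\theta/p_U(\theta)$. By Lemma 4.1.1, both the output and $\pi_U$ have fourth moment at most $(d+b+2)^2$. A maximal coupling and the Cauchy–Schwarz inequality give $\mathcal W_2^2\le4(d+b+2)\sqrt\epsilon$.

## 3. Sampling complexities of dissipative potentials

For a Lipschitz function $g:[0,\pi]\to[1,\infty)$, we use the homogeneous potential
$$U_g(x):=\tfrac12|x|^2g(\angle(x,e_1)),\qquad U_g(0):=0.$$
Its properties are listed in Lemma 4.2.2.

### 3.1. Potentials with gradients of linear growth

For $\kappa>1$, put $\alpha:=\arcsin\kappa^{-1}$ and $\psi:=\arcsin\kappa^{-1/3}$. Then $\vartheta_\kappa=\psi+(\psi-\alpha)/2$.

**Theorem 3.1.1 (exact exponential rate).** *Let $\kappa>1$ and $E:=3M'\sqrt{d+b}$. Then $\vartheta_\kappa<\pi/2$ and*
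$$\big|\log Q_\epsilon(\mathcal D_d(\kappa,b,M))-d\log\Lambda_\kappa\big|\le E+C\log\left(H\log\frac1\epsilon\right).$$
*In particular, (2) holds whenever $\kappa$ and $\epsilon$ are fixed and $b+M^2=o(d)$. If $b=M=0$, the complexity equals $\Lambda_\kappa^d$ up to factors polynomial in $\kappa$, $d$ and $\log(1/\epsilon)$.*

*Proof.* By (4), it suffices to show
$$e^{-E/d}\sin\vartheta_\kappa\le\sin\vartheta(\mathcal D_d(\kappa,b,M))\le\sin\vartheta_\kappa. \tag{5}$$

(1) We first compare two rays. Fix $U$ in the class and $\theta,\theta'\in\mathbb S$, and set
$$r=\angle(\theta,\theta'),\qquad u=(\alpha+2r)\wedge\frac\pi2,\qquad q=\frac{\sin\alpha}{\sin u}\le1.$$
We claim that for all $s>0$,
$$U(\sqrt q\,s\theta')\le U(s\theta)+3M's. \tag{6}$$

Suppose that $\alpha+2r<\pi/2$. Identify a plane through $0,\theta,\theta'$ with $\mathbf C$ so that $\theta=1$ and $\theta'=e^{ir}$. Set
$$t=\frac{q\cos(\alpha+2r)}{\cos\alpha},\qquad \ell=\frac{q\sin2r}{\cos\alpha}.$$
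Direct computation gives
$$t+\ell e^{i(\pi/2-\alpha)}=qe^{2ir},\qquad t+\kappa\ell=q(\cos2r+\cot\alpha\sin2r)=1.$$
Move radially from $s$ to $s\sqrt t$. By (9) below, the increment of $U$ is at most $-(1-t)s^2/2+M's$. Then follow the curve
$$z(v)=s\sqrt{t+ve^{i(\pi/2-\alpha)}},\qquad 0\le v\le\ell,$$
which ends at $\sqrt q\,s\theta'$. Its modulus and argument are monotone, so its length is at most $s(1+r)\le2s$. Also $\int|z|\,|\mathrm dz|=s^2\ell/2$. By (A3), the increment of $U$ along this curve is at most $\kappa\ell s^2/2+2Ms$. The quadratic terms cancel, and (6) follows.

If $\alpha+2r\ge\pi/2$, then $q=1/\kappa$. We move radially to the origin and then outwards along $\theta'$. The total increment is at most $-s^2/2+M's+\kappa qs^2/2+Ms$, which again gives (6).

A change of variables, Jensen's inequality and Lemma 4.1.1(1) now yield
$$p_U(\theta')\ge q^{d/2}\int_0^\infty e^{-3M's}f_\theta(s)\,\mathrm ds\ge q^{d/2}e^{-E}p_U(\theta). \tag{7}$$

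(2) Let $\phi_0=\arcsin\sqrt q$. Then $\sin^2\phi_0\,\sin u=\sin^3\psi$, and the concavity of $\log\sin$ gives $2\phi_0+u\ge3\psi$. Since $r\ge(u-\alpha)/2$, we obtain
$$\phi_0+r\ge\vartheta_\kappa.$$
For $r=0$ we have $\phi_0=\pi/2\ne u$, so strict concavity gives $\vartheta_\kappa<\pi/2$.

Now let $R_U(\theta')\le R_U(\theta)$ and $\phi=\arcsin(R_U(\theta')/R_U(\theta))$. Suppose that $\phi+r<\vartheta_\kappa$. Then $\phi<\vartheta_\kappa-r\le\phi_0$. Lemma 4.2.1(1) and (7) give
$$\frac{\sin(\phi+r)}{\sin\vartheta_\kappa}\ge\frac{\sin\phi}{\sin(\vartheta_\kappa-r)}\ge\frac{\sin\phi}{\sin\phi_0}\ge e^{-E/d}.$$
This proves the first inequality of (5).

(3) Let $\chi$ equal $\alpha$ on $[0,\psi]$, increase with slope $2$ on $[\psi,\vartheta_\kappa]$, and equal $\psi$ on $[\vartheta_\kappa,\pi]$. Put $g=\kappa\sin\chi$. Lemma 4.2.2 gives $U_g\in\mathcal D_d(\kappa,0,0)$ and $R_{U_g}\propto g^{-1/2}$. Between the polar angles $\psi$ and $\vartheta_\kappa$, the function $g$ rises from $1$ to $\kappa^{2/3}$. Thus $R_{U_g}$ is multiplied by $\kappa^{-1/3}=\sin\psi$ over the angle $\vartheta_\kappa-\psi$. By (3), $\vartheta(U_g)\le\vartheta_\kappa$. ∎

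*Remark 2.* The lower bound does not rely on discontinuous gradients. For small $\eta>0$, take a smooth non-decreasing $2$-Lipschitz function $\chi$ equal to $\alpha$ on $[0,\psi+\eta]$ and to $\psi$ on $[\vartheta_\kappa+2\eta,\pi]$. For $g=\kappa\sin\chi$, the gradient $\nabla U_g$ is Lipschitz with a constant depending only on $\kappa$ and $\eta$. Since $\sin^{d-1}(\psi+\eta)/(2d)\ge9\sin^d\psi$ for large $d$, Lemma 4.4.1 applies and gives the base $1/\sin(\vartheta_\kappa+2\eta)$.

### 3.2. Potentials whose gradients have finite moduli of continuity

Let $\mathcal S_d(\kappa,b,M)$ be the class of $U\in\mathcal D_d(\kappa,b,M)$ with the following property.

- **(B)** A representative of $\nabla U$ satisfies $\omega_{\nabla U}(r)\le\kappa r+M$ for all $r>0$.

Consider the dissipative potentials with $\omega_{\nabla U}(1)\le L$ and a fixed bound on $|\nabla U(0)|$, as in Nakakita (2023). They satisfy $\omega_{\nabla U}(r)\le\lceil r\rceil L$. After normalisation and up to additive constants, this class contains $\mathcal S_d(\kappa,0,0)$ and is contained in $\mathcal S_d(\kappa,b,M)$ for some $b,M$ independent of $d$. The same holds for dissipative potentials with $L$-Lipschitz gradients and bounded $|\nabla U(0)|$. The next theorem therefore applies to both classes.

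**Theorem 3.2.1 (the rate under a finite modulus of continuity).** *For fixed $\kappa\ge1$, $b,M\ge0$ and $\epsilon\in(0,1/2]$,*
$$\frac{\kappa^{1/4}}C\le\liminf_{d\to\infty}Q_\epsilon(\mathcal S_d(\kappa,b,M))^{1/d}\le\limsup_{d\to\infty}Q_\epsilon(\mathcal S_d(\kappa,b,M))^{1/d}\le C\kappa^{1/4}.$$

*Proof.* (1) We begin with the lower bound. For $\tau\in(0,1/2]$, choose a smooth non-decreasing $g$ equal to $1$ on $[0,2\tau]$ and to $\tau^{-2}$ on $[3\tau,\pi]$, with $|g'|\le C\tau^{-3}$ and $|g''|\le C\tau^{-4}$. By Lemma 4.2.2, $\nabla U_g$ is $C_1\tau^{-4}$-Lipschitz for an absolute constant $C_1$.

If $\kappa<16C_1$, the lower bound is trivial. Otherwise take $\tau=(C_1/\kappa)^{1/4}$, so that $U_g\in\mathcal S_d(\kappa,0,0)$. The ratio of the masses inside and outside the cone of half-angle $3\tau$ is at least $\sin^{d-1}(2\tau)/(2d\tau^d)$, which diverges. Lemma 4.4.1 gives the base $1/\sin3\tau\ge1/(3\tau)$.

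(2) For the upper bound, by Theorem 2.1.1(1) it suffices to prove
$$\liminf_{d\to\infty}\vartheta(\mathcal S_d(\kappa,b,M))\ge e^{-7}\kappa^{-1/4}.$$
Along a subsequence, choose $U_d,\theta_d,\theta_d'$ for which the expression in (3) tends to this lower limit and $r_d=\angle(\theta_d,\theta_d')\to r$. Identify their plane with $\mathbf C$ so that $\theta_d=1$ and $\theta_d'=e^{ir_d}$. With $n=d-1$, set
$$u_d(z)=\big(U_d(\sqrt n\,z)-U_d(0)\big)/n.$$
By (A3), a further subsequence converges locally uniformly to a function $u$ with $|\nabla u(z)|\le\kappa|z|$.

Assumption (B) bounds $|U_d(x+h)+U_d(x-h)-2U_d(x)|$ by $\kappa|h|^2+M|h|$. Hence $\kappa|z|^2/2\pm u$ are both convex, and $\nabla u$ is $\kappa$-Lipschitz. By (9), $\partial_su(se^{i\phi})\ge s$. Lemma 4.1.1(3) gives
$$\frac{R_{U_d}(\theta'_d)}{R_{U_d}(\theta_d)}\to\frac{R(r)}{R(0)},\qquad R(\phi):=\max_{s>0}\,se^{-u(se^{i\phi})}.$$

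(3) The derivative of $\phi\mapsto u(se^{i\phi})$ is $2\kappa s^2$-Lipschitz. Let $\Gamma(s)$ be its value at $\phi=0$; note that $\Gamma(s)\to0$ as $s\to0$. The function
$$k(\phi)=u(se^{i\phi})-u(se^{i\phi}/2)$$
is non-negative on $\mathbf R$, and $k'$ is $\frac52\kappa s^2$-Lipschitz. Minimising the quadratic upper bound for $k$ around $0$ gives $k'(0)^2\le5\kappa s^2k(0)$. That is,
$$|\Gamma(s)-\Gamma(s/2)|\le s\sqrt{5\kappa\,(u(s)-u(s/2))}. \tag{8}$$

Let $s_0$ attain $R(0)$. Since $1/s_0=\partial_su(s_0)\ge s_0$, we have $s_0\le1$. Put $\bar s=s_0\wedge(r\sqrt\kappa)^{-1}$, and let $s_1$ maximise $se^{-u(s)}$ over $(0,\bar s]$. Monotonicity and maximality give, for all $j\ge0$,
$$u(2^{-j}s_1)-u(2^{-j-1}s_1)\le u(s_1)-u(2^{-j-1}s_1)\le(j+1)\log2.$$
Summing (8), we obtain
$$|\Gamma(s_1)|\le s_1\sqrt{5\kappa\log2}\,\sum_{j\ge0}2^{-j}\sqrt{j+1}\le6s_1\sqrt\kappa.$$
Therefore $u(s_1e^{ir})\le u(s_1)+6s_1r\sqrt\kappa+\kappa s_1^2r^2\le u(s_1)+7$, and
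$$R(r)\ge e^{-7}s_1e^{-u(s_1)}\ge e^{-7}\bar se^{-u(\bar s)}\ge e^{-7}\frac{\bar s}{s_0}R(0).$$
The lower limit of the apertures is thus at least $r+e^{-7}\big(1\wedge(r\sqrt\kappa)^{-1}\big)\ge e^{-7}\kappa^{-1/4}$. ∎

### 3.3. Comparison with the Langevin dynamics

The Poincaré constant is the relaxation time of the Langevin dynamics. The next result shows that a bound proportional to $c_{\rm P}(\pi_U)$, or to a higher power of it, cannot attain the rates above.

**Proposition 3.3.1.** *For $\kappa>1$,*
$$\liminf_{d\to\infty}\ \sup_{U\in\mathcal D_d(\kappa,0,0)}c_{\rm P}(\pi_U)^{1/d}\ \ge\max_{u\in[\alpha,\pi/2]}\sqrt{\kappa\sin u}\,\cos\frac{u-\alpha}2.$$
*The right-hand side is at least $\sqrt{(\kappa+1)/2}$ and is strictly larger than $\Lambda_\kappa$. With $\mathcal S_d$ in place of $\mathcal D_d$, the lower limit is at least $\sqrt\kappa/C$.*

*Proof.* Let $g$ be symmetric about $\pi/2$. Suppose that $g(\phi)=G$ for $|\phi-\pi/2|\le\eta$ and $g(\phi)=1$ for $|\phi-\pi/2|\ge r+\eta$, where $r+\eta<\pi/2$. Let $h(x)$ be $(\pi/2-\angle(x,e_1))/\eta$ truncated to $[-1,1]$. It has mean zero under $\pi_{U_g}$. Its gradient is supported in the region where $g=G$ and is bounded by $1/(\eta|x|)$. Lemmas 4.2.1 and 4.2.2 give
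$$c_{\rm P}(\pi_{U_g})\ge\frac{d^{-1}\cos^{d-1}(r+\eta)}{\eta^{-2}G^{1-d/2}/(d-2)}.$$
The $d$-th root of this bound tends to $\sqrt G\cos(r+\eta)$.

In $\mathcal D_d(\kappa,0,0)$ we can take $g=\kappa\sin\chi$ with $\chi$ piecewise linear, $G=\kappa\sin u$ and $r=(u-\alpha)/2$. Letting $\eta\downarrow0$ proves the first claim. The choice $u=\pi/2$ gives $\sqrt{(\kappa+1)/2}$. The choice $u=\psi$ gives $\cos r/\sin\psi$, which exceeds $\Lambda_\kappa$ because $\sin\psi=\sin(\vartheta_\kappa-r)<\sin\vartheta_\kappa\cos r$.

In $\mathcal S_d(\kappa,0,0)$ we can take a smooth $g$ with $r=\eta=\pi/8$ and $G=1+(\kappa-1)/C$. ∎

### 3.4. Lipschitz losses with quadratic regularisation

Let $\mathcal L_d(\mu)$ consist of the potentials $|x|^2/2+V(x)$, where $V$ is $\mu\sqrt{d-1}$-Lipschitz and need not be convex. Put $F(s)=s^2/2-\log s$ and
$$\omega_\mu(r):=\sup_{t>0}\,\inf_{s>0}\big\{F(s)-F(t)+\mu|se^{ir}-t|\big\},\qquad r\in[0,\pi].$$

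**Corollary 3.4.1.** *For fixed $\mu>0$ and $\epsilon\in(0,1/2]$,*
$$\lim_{d\to\infty}Q_\epsilon(\mathcal L_d(\mu))^{1/d}=1\Big/\sin\Big(\inf_{r\in[0,\pi]}\big\{r+\arcsin e^{-\omega_\mu(r)}\big\}\Big).$$

*Proof.* Let $n=d-1$. The dilation $x\mapsto\sqrt2x$ preserves apertures and query complexities. It turns $\mathcal L_d(\mu)$ into a subclass of $\mathcal D_d(2,\mu^2n/2,\mu\sqrt{2n})$ satisfying (A4), with $H=\mathcal O(d)$. For $\angle(\theta,\theta')=r$ and all $s,t>0$,
$$\log f_\theta(\sqrt n\,t)-\log f_{\theta'}(\sqrt n\,s)\le n\big\{F(s)-F(t)+\mu|se^{ir}-t|\big\}.$$
Equality holds for all $s$ when $V(x)=\mu\sqrt n\,|x-\sqrt n\,t\theta|$. Hence the supremum of $\log(\max f_\theta/\max f_{\theta'})$ over the class is $n\omega_\mu(r)$. By Lemma 4.1.1(2) and (3), the supremum of $d^{-1}\log(p_U(\theta)/p_U(\theta'))$ tends to $\omega_\mu(r)$ uniformly in $r$. The apertures therefore converge, and (4) gives the claim. ∎

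*Remark 3.* Taking $t=1$, and then $s=t\wedge(1+\mu)$, shows that $\mu\sin r\le\omega_\mu(r)\le\mu(1+\mu)r$. Hence the logarithm of the limit is asymptotic to $\mu^2/8$ as $\mu\to0$. This agrees with the dimension-free exponent of Vence-Nogueira (2026).

### 3.5. The zeroth-order algorithm

**Envelopes along rays.** Put
$$s_*:=1+\sqrt{2(d+b)},\qquad a:=\kappa(s_*+1)+M,$$
so that $as_*\le CH$. Divide $[0,s_*)$ into $J=\lceil as_*\rceil$ equal intervals $[s_j,s_{j+1})$, and define
$$F_\theta(s):=\begin{cases}s^{d-1}e^{1-U(s_j\theta)}&\text{if }s\in[s_j,s_{j+1}),\\ f_\theta(s_*)e^{-(s-s_*)}&\text{if }s\ge s_*,\end{cases}\qquad \tilde p(\theta):=\int_0^\infty F_\theta(s)\,\mathrm ds.$$
After $J+1\le CH$ evaluations of $U$, we can compute $\tilde p(\theta)$ and sample exactly from $F_\theta/\tilde p(\theta)$.

**A Markov chain on the sphere.** Let $\rho$ be the probability density proportional to $(1-|z|^2)^2$ on $B$, and let $\delta=1/(2H)$. For $c>0$, put $\tilde w_c=1\vee(\tilde p/c)$. From $\theta$, the chain proposes
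$$\theta'=\frac{\theta+\delta\zeta}{|\theta+\delta\zeta|},\qquad\zeta\sim\rho,$$
and moves to $\theta'$ with probability $\frac12\big(1\wedge\tilde w_c(\theta')/\tilde w_c(\theta)\big)$.

**Trials.** A *trial at level $c$* runs this chain for $T$ steps from $\sigma$, ending at some $\theta$. It then draws $s\sim F_\theta/\tilde p(\theta)$ and accepts the point $s\theta$ with probability
$$\left(1\wedge\frac{\tilde p(\theta)}c\right)\frac{f_\theta(s)}{F_\theta(s)}.$$

**The algorithm.** Set
$$T=\big\lceil CH^4(\sin\vartheta)^{1-d}\log(H/\epsilon)\big\rceil,\qquad c_j=e^{\pi H-j}\,\tilde p(e_1).$$
For $j=0,1,\dots,\lfloor8H\rfloor$ in turn, perform $\lceil28\log(2/\epsilon)\rceil$ independent trials at level $c_j$. Return the first accepted point, or $0$ if there is none.

## 4. Preliminary results

### 4.1. Integrals along rays

Let $U\in\mathcal D_d(\kappa,b,M)$. By (A1) and (A3), the variation of $U$ along any rectifiable curve is at most the line integral of $\kappa|x|+M$. Moreover, for every $\theta\in\mathbb S$ and almost all $s>0$,
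$$\partial_sU(s\theta)\ge\left(s-\frac bs\right)\vee(-\kappa s-M)\ge s-M'. \tag{9}$$
The first inequality holds for almost all $\theta$ by Fubini's theorem, and its integrated form extends to all $\theta$ by continuity. The second follows from $(b/s)\wedge((\kappa+1)s)\le\sqrt{(\kappa+1)b}$.

**Lemma 4.1.1.** *Write $p=p_U$, and let $s_*,a,F_\theta,\tilde p$ be as in Section 3.5.*

1. *The density $f_\theta/p(\theta)$ has second moment at most $d+b$ and fourth moment at most $(d+b+2)^2$.*
2. *The function $\log p$ is $H$-Lipschitz on $\mathbb S$.*
3. *We have $f_\theta(s)\le2ap(\theta)$ for $s\le s_*$, and $f_\theta(s)\le f_\theta(s_*)e^{-(s-s_*)}\le p(\theta)e^{-(s-s_*)}$ for $s\ge s_*$. In particular, $(CH)^{-1}\le p(\theta)/\max f_\theta\le CH$.*
4. *We have $f_\theta\le F_\theta$ and $p\le\tilde p\le9p$.*

*Proof.* (1) By (9), $f_\theta$ has Gaussian decay. For $k\in\{0,2\}$,
$$0=\int_0^\infty(s^{k+1}f_\theta)'\,\mathrm ds\le\int_0^\infty(d+b+k-s^2)s^kf_\theta\,\mathrm ds.$$

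(2) We have $|U(s\theta')-U(s\theta)|\le(\kappa s^2+Ms)\angle(\theta,\theta')$. Jensen's inequality and (1) give $p(\theta')\ge e^{-H\angle(\theta,\theta')}p(\theta)$.

(3) On $(0,s_*+1]$ we have $(\log f_\theta)'\ge-a$. Thus for $s\le s_*$,
$$p(\theta)\ge f_\theta(s)\int_0^1e^{-at}\,\mathrm dt\ge\frac{f_\theta(s)}{2a}.$$
For $s\ge s_*-1$ we have $(\log f_\theta)'\le(d+b)/s-s\le-s/2\le-1$. This gives the exponential decay and $f_\theta(s_*)\le\int_{s_*-1}^{s_*}f_\theta\le p(\theta)$. Finally, $p(\theta)\le(s_*+1)\max f_\theta$.

(4) On each interval of the partition, $U(s\theta)$ varies by at most $1$, so $f_\theta\le F_\theta\le e^2f_\theta$ there. By (3), the tail of $F_\theta$ dominates $f_\theta$ and has mass at most $p(\theta)$. It remains to note that $e^2+1\le9$. ∎

### 4.2. Spherical caps and homogeneous potentials

**Lemma 4.2.1.** *(1) If $0<\phi\le\phi'$, $r\ge0$ and $\phi'+r\le\pi/2$, then*
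$$\frac{\sin(\phi'+r)}{\sin(\phi+r)}\le\frac{\sin\phi'}{\sin\phi}.$$
*(2) For $\phi\in[0,\pi/2]$,*
$$\frac{\sin^{d-1}\phi}{2d}\le\sigma\{\theta:\angle(\theta,e_1)\le\phi\}\le\frac{\sin^{d-1}\phi}2.$$

*Proof.* (1) The ratio $\sin(\phi+r)/\sin\phi=\cos r+\sin r\cot\phi$ is non-increasing in $\phi$.

(2) The measure equals $I(\sin\phi)/(2I(1))$, where $I(y)=\int_0^yv^{d-2}(1-v^2)^{-1/2}\,\mathrm dv$. We have $I(1)\le1$ and $y^{d-1}/d\le I(y)\le y^{d-1}I(1)$. ∎

**Lemma 4.2.2 (homogeneous potentials).** *Write $\phi=\angle(x,e_1)$. Almost everywhere,*
$$\langle x,\nabla U_g\rangle=g|x|^2,\qquad|\nabla U_g|^2=\big(g^2+\tfrac14g'^2\big)|x|^2,$$
*and $p_{U_g}$ is a constant multiple of $g^{-d/2}$. In particular, $U_g\in\mathcal D_d(\kappa,0,0)$ if $g=\kappa\sin\chi$ for a $2$-Lipschitz function $\chi$ with values in $[\arcsin\kappa^{-1},\pi/2]$.*

*If $g$ is of class $\mathcal C^2$ and constant near $0$ and $\pi$, then $\nabla U_g$ is Lipschitz with constant at most $\sup_\phi\,(g+|g'|/\sin\phi+|g''|)$.*

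*Proof.* The first assertions follow by using polar coordinates. In the orthonormal frame of the radial, meridian and remaining directions, the Hessian at $x\ne0$ is
$$\begin{pmatrix}g&g'/2\\g'/2&g+g''/2\end{pmatrix}\oplus\big(g+\tfrac12g'\cot\phi\big)I_{d-2}.$$
Since $\nabla U_g$ is continuous at $0$, the last assertion follows. ∎

### 4.3. Classes defined by convex constraints

**Lemma 4.3.1 (closure properties).** *Assume (A4). Then $\mathcal V$ is closed under adding constants, composing with orthogonal maps, and locally uniform limits. It also contains the following functions.*

1. *The infimum and the supremum of any non-empty subfamily, provided that they are finite at one point.*
2. *The function $x\mapsto U(|x|\theta)$, for $U\in\mathcal V$ and $\theta\in\mathbb S$.*
3. *The function equal to $U\in\mathcal V$ on one side of a hyperplane through $0$ and to $U\circ O$ on the other side, where $O$ is the reflection in the hyperplane.*

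*Proof.* Constants, orthogonal maps and (3) are immediate. If $U_n\to U$ locally uniformly, then $\nabla U_n\to\nabla U$ weakly in $L^2$ on every ball, by (A3). By Mazur's lemma, convex combinations of these gradients converge almost everywhere on the ball. Since $K(x)$ is closed and convex, $U\in\mathcal V$.

(1) The gradient of $U\wedge V$ or $U\vee V$ equals $\nabla U$ or $\nabla V$ almost everywhere. Since $\mathcal V$ is locally equi-Lipschitz, a general infimum or supremum is a locally uniform limit of finite ones.

(2) The set $K(x)$ is convex and invariant under the orthogonal map which fixes $x$ and negates $x^\perp$. It therefore contains the radial component of each of its elements. By Fubini's theorem and the equivariance of $K$, the claim holds for almost all $\theta$. The remaining directions follow by taking limits. ∎

### 4.4. A lower bound by hidden cones

Let $\mathsf C_\tau=\{x\ne0:\angle(x,e_1)\le\tau\}$.

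**Lemma 4.4.1.** *Let $\tau\in(0,\pi/2)$. Suppose that $U$ coincides outside $\mathsf C_\tau$ with a radial potential $U_0$, and that $\pi_U(\mathsf C_\tau)\ge9/10$. If $\mathcal V$ contains $U_0$ and $U\circ O^{-1}$ for all orthogonal $O$, then*
$$Q_\epsilon(\mathcal V)\ge\tfrac25(\sin\tau)^{1-d}.$$

*Proof.* Run an accurate algorithm with $N\ge1$ queries on $U_0$, and let $O$ be an independent uniformly distributed orthogonal map. By Lemma 4.2.1(2), the probability that a query or the output lies in $O\mathsf C_\tau$ is at most
$$\tfrac12(N+1)\sin^{d-1}\tau\le N\sin^{d-1}\tau.$$
Outside this event, the run on $U\circ O^{-1}$ with the same randomness is identical, because the cone is closed in $\mathbf R^d\setminus\{0\}$. Its output then lies outside $O\mathsf C_\tau$. Accuracy requires the output to lie in this cone with probability at least $9/10-1/2$. ∎

Revealing $\nabla U(0)$ would not affect the argument. When this gradient exists it is zero, since $U$ is even on an open set of lines through the origin.

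### 4.5. Displacement interpolation

We use the following standard property of the optimal coupling for the quadratic cost.

**Proposition 4.5.1** (McCann, 1997; see also Villani, 2009, Corollary 19.5). *Let $\Omega_0,\Omega_1\subset\mathbf R^d$ be compact sets of the same volume $V>0$. There are random vectors $X$ and $Y$, uniformly distributed on $\Omega_0$ and $\Omega_1$ respectively, such that for every $t\in[0,1]$ the vector $(1-t)X+tY$ has a density bounded by $1/V$.*

## 5. Proof of the main theorem

In Sections 5.1–5.3 we fix $U\in\mathcal V$ and a level $c\ge Z:=\int p_U\,\mathrm d\sigma$. We write
$$\lambda=\frac1{\sin\vartheta},\qquad R=\left(\frac{p_U}c\right)^{1/d},\qquad w=1\vee R^d,\qquad\Omega=\{s\theta:\theta\in\mathbb S,\ 0\le s\le R(\theta)\}.$$
The compact star body $\Omega$ has volume $v\,\mathrm{vol}(B)$, where $v=Z/c\le1$.

### 5.1. Segments between the ball and the star body

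**Lemma 5.1.1.** *For all $t\in[0,1]$, we have $(1-t)B+t\Omega\subset\lambda(B\cup\Omega)$.*

*Proof.* Let $z=(1-t)x+ty$ with $x\in B$ and $y\in\Omega$. We may assume $|z|>1$, and then $|y|>1$. Put $\phi=\arcsin(1/|y|)$ and $r=\angle(y,z)$. Identify a plane through $0,y,z$ with $\mathbf C$ so that $\hat y=1$ and $\hat z=e^{ir}$.

For $\tau\in[\pi/2-\phi,\pi]$, the unit vector $e^{i\tau}$ has inner product at most $1$ with both $x$ and $y$. Hence $|z|\cos(\tau-r)\le1$. Since $|z|>1$, the choice $\tau=r$ is impossible, so $\phi+r<\pi/2$. The choice $\tau=\pi/2-\phi$ gives
$$|z|\le\frac1{\sin(\phi+r)}.$$

If $\phi+r\ge\vartheta$, then $z\in\lambda B$. Otherwise $\phi<\vartheta-r$. The definition (3) gives $R(\hat z)\ge R(\hat y)\sin(\vartheta-r)$. Using $R(\hat y)\ge|y|$ and Lemma 4.2.1(1), we obtain
$$R(\hat z)\ge\frac{\sin(\vartheta-r)}{\sin\phi}\ge\frac{\sin\vartheta}{\sin(\phi+r)}\ge\frac{|z|}\lambda.$$
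Thus $z\in\lambda\Omega$. ∎

### 5.2. A Poincaré inequality for the modified density

**Lemma 5.2.1.** *For $g\in\mathcal C^1(\mathbb S)$ and $\bar g=\int g\,\mathrm d\sigma$,*
$$\int(g-\bar g)^2w\,\mathrm d\sigma\le C\frac{H^2}{d^2}\lambda^{d-1}\int|\nabla g|^2w\,\mathrm d\sigma.$$

*Proof.* Apply Proposition 4.5.1 to $v^{1/d}B\subset B$ and $\Omega$, and put $X_t=(1-t)X+tY$. The direction $\hat X$ has law $\sigma$, and $\hat Y$ has law $R^d\sigma/v$. By Lemma 5.1.1, $X_t$ lies in the star body with radial function $\lambda(1\vee R)$. For any measurable $k\ge0$ on $\mathbb S$, the density bound gives
$$v\,\mathbf E\left[\frac{k(\hat X_t)}{|X_t|^2}\right]\le d\int k(\theta)\int_0^{\lambda(1\vee R(\theta))}s^{d-3}\,\mathrm ds\,\sigma(\mathrm d\theta)\le3\lambda^{d-1}\int kw\,\mathrm d\sigma. \tag{10}$$
Taking $k=1$ shows that $\int_0^1|X_t|^{-2}\,\mathrm dt<\infty$ almost surely. Hence the segment almost surely avoids the origin.

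Let $\Pi_t$ be the orthogonal projection onto $X_t^\perp$. The speed of $\hat X_t$ is $|\Pi_t(Y-X)|/|X_t|$. Since $Y-X=(X_t-X)/t$ and $|X|\le1$,
$$|\Pi_t(Y-X)|\le\gamma(t):=\frac1t\wedge(1+\max R).$$
We have $\min R\le1$, so Lemma 4.1.1(2) gives $\max R\le e^{\pi H/d}$. Consequently,
$$\int_0^1\gamma(t)\,\mathrm dt=1+\log(1+\max R)\le\frac{5H}d.$$
The Cauchy–Schwarz inequality and (10) yield
$$v\,\mathbf E\big[(g(\hat Y)-g(\hat X))^2\big]\le\frac{5H}d\int_0^1\gamma(t)\,v\,\mathbf E\left[\frac{|\nabla g(\hat X_t)|^2}{|X_t|^2}\right]\mathrm dt\le75\frac{H^2}{d^2}\lambda^{d-1}\int|\nabla g|^2w\,\mathrm d\sigma.$$
Finally, $w\le1+R^d$ and $v\le1$ give
$$\int(g-\bar g)^2w\,\mathrm d\sigma\le\mathrm{Var}_\sigma(g)+v\,\mathbf E\big[(g(\hat Y)-\bar g)^2\big]\le3\,\mathrm{Var}_\sigma(g)+2v\,\mathbf E\big[(g(\hat Y)-g(\hat X))^2\big].$$
The Poincaré inequality on the sphere, with constant $1/(d-1)$, and $w\ge1$ complete the proof. ∎

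### 5.3. The spectral gap of the chain

Lemma 4.1.1(4) gives $w\le\tilde w_c\le9w$ and $m_c:=\int\tilde w_c\,\mathrm d\sigma\le1+9Z/c\le10$. Let $\mu_c=\tilde w_c\sigma/m_c$.

**Lemma 5.3.1.** *The chain of Section 3.5 at level $c$ is reversible with respect to $\mu_c$. Started from $\sigma$, its total variation distance from $\mu_c$ after $T$ steps is at most*
$$\frac32\exp\left(-\frac T{CH^4\lambda^{d-1}}\right).$$

*Proof.* Let $P$ be the proposal kernel. The measure $\sigma(\mathrm d\theta)P(\theta,\mathrm d\theta')$ is invariant under orthogonal maps. It is therefore determined by the law of $\angle(\theta,\theta')$, and so it is symmetric. Reversibility follows from the Metropolis rule.

For a bounded measurable $h$, set
$$\Delta(\theta)=\int(h(\theta')-h(\theta))^2\,P(\theta,\mathrm d\theta').$$
A proposal moves by an angle of at most $\arcsin\delta\le1/H$, and $\log w$ is $H$-Lipschitz. Hence the Dirichlet form of the chain satisfies
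$$\mathcal E(h)=\frac1{4m_c}\iint(h(\theta')-h(\theta))^2\big(\tilde w_c(\theta)\wedge\tilde w_c(\theta')\big)\,\sigma(\mathrm d\theta)P(\theta,\mathrm d\theta')\ge\frac1{4em_c}\int\Delta\,w\,\mathrm d\sigma.$$

Put $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$. The function $g=Ph$ is the restriction to $\mathbb S$ of the convolution of $x\mapsto h(\hat x)$ with $\rho_\delta$. It is of class $\mathcal C^1$, and $\nabla g(\theta)$ is the tangential part of
$$\int\big(h(\widehat{\theta-y})-h(\theta)\big)\nabla\rho_\delta(y)\,\mathrm dy.$$
A beta integral gives $\int_B|\nabla\rho|^2/\rho=2d(d+4)$ (Nakakita, 2023, Section 3.4). By the Cauchy–Schwarz inequality,
$$(h-g)^2\le\Delta,\qquad|\nabla g|^2\le8d(d+4)H^2\Delta.$$
Lemma 5.2.1 now gives
$$\mathrm{Var}_{\mu_c}(h)\le\frac{18}{m_c}\int\big((h-g)^2+(g-\bar g)^2\big)w\,\mathrm d\sigma\le CH^4\lambda^{d-1}\mathcal E(h).$$
The chain is lazy, so its spectrum is non-negative. Moreover $\mathrm d\sigma/\mathrm d\mu_c\le10$, so $\chi^2(\sigma\|\mu_c)\le9$. The bound follows from the contraction in $L^2(\mu_c)$. ∎

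### 5.4. Construction of hard potentials

**Lemma 5.4.1.** *Assume (A4). Let $U\in\mathcal V$ and $\theta,\theta'\in\mathbb S$ with $R_U(\theta')\le R_U(\theta)$. Put $r=\angle(\theta,\theta')$ and $\phi=\arcsin(R_U(\theta')/R_U(\theta))$, and suppose that $\phi+r\le\pi/2$. Then*
$$Q_\epsilon(\mathcal V)\ge\frac{(\sin(\phi+r))^{1-d}}{CdH}.$$

*Proof.* (1) We first construct a radial background. Define
$$U_0(x):=\inf_{V\in\mathcal V,\ \xi\in\mathbb S}\big\{V(|x|\xi)+\log p_V(\xi)\big\}.$$
By Lemma 4.1.1(3), the function $s^{d-1}e^{-U_0(se_1)}$ is at most $2a$ for $s\le s_*$ and at most $e^{-(s-s_*)}$ for $s\ge s_*$. Thus $U_0$ is finite, and $U_0\in\mathcal V$ by Lemma 4.3.1. The constant $Z_0:=p_{U_0}$ satisfies
$$1\le Z_0\le2as_*+1\le CH.$$

(2) Add a constant to $U$ so that $p_U(\theta')=1$. Then $p_U(\theta)=\sin^{-d}\phi$, and $U\ge U_0$ on the ray through $\theta'$. Let
$$W:=\sup\{V\in\mathcal V:V=U\text{ on the ray through }\theta\}.$$
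By Lemma 4.3.1, $W\in\mathcal V$. Clearly $W=U$ on the ray through $\theta$. We claim that
$$W(s\xi)\ge U_0(s\xi)\qquad\text{for all }s\ge0\text{ and }\xi\in\mathbb S\text{ with }\angle(\xi,\theta)\ge r. \tag{11}$$
This is clear for $\xi=\theta'$. Otherwise, the half-space $\{x:\langle x,\theta'-\xi\rangle\ge0\}$ contains both $\theta$ and $\theta'$, and the reflection in its boundary maps $\xi$ to $\theta'$. The function in Lemma 4.3.1(3) which equals $U$ on this half-space takes part in the supremum defining $W$. Its value at $s\xi$ is $U(s\theta')\ge U_0(s\xi)$. This proves (11).

(3) Put $A=18dZ_0\le CdH$. If $A\sin^{d-1}(\phi+r)\ge1$, the conclusion follows from $Q_\epsilon\ge1$. Otherwise define $\tau\in(\phi+r,\pi/2)$ by
$$\sin^{d-1}\tau=A\sin^{d-1}(\phi+r),$$
and put $\phi'=\tau-r$. Let
$$U^*:=U_0\wedge\inf\big\{W\circ O^{-1}:O\text{ orthogonal},\ \angle(O\theta,e_1)\le\phi'\big\}.$$
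Then $U^*\in\mathcal V$. By (11) and the triangle inequality, $U^*=U_0$ outside $\mathsf C_\tau$. Hence the directions outside this cone contribute at most $Z_0$ to $\int p_{U^*}\,\mathrm d\sigma$.

On the cap of angle $\phi'$ about $e_1$ we have $p_{U^*}\ge\sin^{-d}\phi$. By Lemma 4.2.1, this cap contributes at least
$$\frac1{2d}\left(\frac{\sin\phi'}{\sin\phi}\right)^{d-1}\ge\frac1{2d}\left(\frac{\sin\tau}{\sin(\phi+r)}\right)^{d-1}=9Z_0.$$
Thus $\pi_{U^*}(\mathsf C_\tau)\ge9/10$. Lemma 4.4.1 gives $Q_\epsilon(\mathcal V)\ge\frac2{5A}(\sin(\phi+r))^{1-d}$. ∎

### 5.5. Proof of Theorem 2.1.1

(1) Fix $U\in\mathcal V$. Lemma 4.1.1 gives $Z\le c_0\le9e^{2\pi H}Z$. Since $H\ge3$, there is an index $j_*\le8H$ with $Z\le c_{j_*}<eZ$. Lemma 5.3.1 applies at every level $c_j$ with $j\le j_*$.

Call a trial at such a level $c$ *ideal* if its final direction has law exactly $\mu_c$. With respect to $\mathrm ds\,\sigma(\mathrm d\theta)$, the accepted point of an ideal trial has the sub-probability density
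$$\frac{\tilde w_c(\theta)}{m_c}\cdot\frac{F_\theta(s)}{\tilde p(\theta)}\cdot\left(1\wedge\frac{\tilde p(\theta)}c\right)\frac{f_\theta(s)}{F_\theta(s)}=\frac{f_\theta(s)}{cm_c}.$$
Conditionally on acceptance, its law is therefore exactly $\pi_U$. The acceptance probability is $Z/(cm_c)$, which is at least $1/(10e)\ge1/28$ at level $c_{j_*}$.

If all trials up to level $c_{j_*}$ were ideal, one of them would accept with probability at least $1-\epsilon/2$, and the first accepted point would have law $\pi_U$. There are at most $CH\log(1/\epsilon)$ such trials. If the constant in $T$ is large enough, Lemma 5.3.1 allows us to couple all of them with ideal trials, with total failure probability at most $\epsilon/2$. The output is thus within total variation distance $\epsilon$ of $\pi_U$.

Each trial uses at most $CHT$ values of $U$. The total number of queries is at most
$$CH^2T\log(1/\epsilon)\le CH^6\log^2(H/\epsilon)\,(\sin\vartheta)^{1-d}.$$

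(2) By (3), we can apply Lemma 5.4.1 with $\phi+r\le\pi/2$ arbitrarily close to $\vartheta(\mathcal V)$. Passing to the limit gives the lower bound. ∎
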